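\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}

\title{Cubic Regularization for Vector Optimization:\\ Second-Order Stationarity on the Whole Critical Cone\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cubic regularization is known to reach first-order Pareto criticality at the rate $O(k^{-2/3})$. We add a full second-order guarantee, for non-convex objectives and any proper ordering cone. From any non-critical starting point, our method finds a strictly better point and a single interior multiplier. The weighted gradient there is $O(k^{-2/3})$, and the weighted Hessian is at least $-O(k^{-1/3})$ on the whole critical cone. The leading terms are those of the scalar Nesterov--Polyak method up to absolute constants. An iteration needs one weighted Hessian and no min--max subproblem. From a critical starting point, finding such a point that is no worse is NP-hard. A variant removes our bound on the Hessians and is optimal in the number of evaluations. Finally, for almost every linear perturbation of the objective, bounded iterates converge q-quadratically to a strict local efficient point, with no convexity assumption even near the limit.
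\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\tag{VOP}\label{vop}
\min_{x\in\R^n} f(x),\qquad f=(f_1,\dots,f_p)^\top,
\end{equation}
where $\R^p$ is ordered by a proper cone $K$, that is, a closed convex pointed cone with non-empty interior. The cone need not be polyhedral and $f$ need not be convex.

A method started at $\hat x$ is expected to return a point that is no worse than $\hat x$ in this order. This requirement is what separates \eqref{vop} from scalar optimization. Without it, one could apply the method of Nesterov and Polyak \cite{NP} to any fixed weighted sum of the objectives. We ask which optimality conditions can be reached below $f(\hat x)$, and how fast.

\subsection{Literature survey}

Multi-objective steepest descent \cite{FS} reaches Pareto criticality at the rate $O(k^{-1/2})$ \cite{FVV}. Calder\'on, Diniz-Ehrhardt and Mart\'inez \cite{CDM} analyzed regularized Taylor models and obtained $O(k^{-2/3})$ for Lipschitz Hessians. Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} proved the same rate with inexact derivatives. Each of their iterations computes an approximate KKT point of a non-convex min--max problem. Related bounds exist for sets of points \cite{CDLL} and for convex objectives \cite{WWH}. The exponent $2/3$ is optimal already for one objective \cite{CDHS}. The non-convex multi-objective bounds just listed concern first-order criticality. The quadratic convergence results in \cite{FGS,GRS,GGM} assume strong convexity near the limit.

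Our starting point is the paper of Ghosh \cite{Ghosh}, which treats polyhedral cones and aims beyond first-order criticality. Its step is a global minimizer of a cubically regularized min--max model. Its main result \cite[Theorem 3.4]{Ghosh} states that $\min_{j\le k}\mu_L(x^j)=O(k^{-1/3})$, where
\begin{equation}\label{muL}
\mu_L(x)=\max\Big\{\sqrt{\tfrac1L\min_\xi\|\nabla f_\xi(x)\|},\ -\tfrac{2}{(2p+1)L}\max_\xi\lambda_1(\nabla^2f_\xi(x))\Big\}.
\end{equation}
Here $f_\xi=\la\xi,f\ra$, the vector $\xi$ runs over generators of the dual cone, $L$ is a Lipschitz constant of the Hessians, and $\lambda_1$ is the least eigenvalue. Quadratic convergence is stated in \cite[Theorem 3.7]{Ghosh} when all the matrices $\nabla^2f_\xi$ are positive definite. Non-polyhedral cones are left open there.

\subsection{Motivation}

A Pareto critical point may be a saddle point or a maximizer of every objective, so a second-order guarantee is desirable. The measure \eqref{muL}, however, asks for too much. Example \ref{ex1} shows that it need not tend to zero for the method of \cite{Ghosh}, and that every weighted Hessian can be uniformly indefinite on the whole level set.

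Curvature should be tested on the \emph{critical cone}, which consists of the directions that do not worsen $f$ to first order. For $K=\R^p_+$, the classical necessary condition says that each such direction has non-negative curvature for some multiplier, which may depend on the direction \cite{Wang}. Reaching this condition looks difficult. Testing it includes testing copositivity, which is co-NP-complete \cite{MK}. In nonlinear programming, barrier methods may converge to points that violate the corresponding condition \cite{GT}, and the complexity bound of Hinder and Ye \cite{HY} gives a condition on a subspace only. We know of no earlier complexity bound for \eqref{vop} that covers the critical cone.

\subsection{Work done}

Let $\hat x$ be any point that is not Pareto critical. We prove the following.
\begin{enumerate}[(a)]
\item Suppose that the Hessians are Lipschitz continuous and bounded on the level set. Within $k$ iterations, Algorithm 1 finds a point $y$ strictly better than $\hat x$ and one interior multiplier $\xi$ with
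\[
\|\nabla f_\xi(y)\|\le(25+o(1))L^{1/3}\Big(\frac{\Delta}{k}\Big)^{2/3},\qquad
v^\top\nabla^2f_\xi(y)v\ge-(77+o(1))L^{2/3}\Big(\frac{\Delta}{k}\Big)^{1/3}
\]
for all unit vectors $v$ in the critical cone (Theorem \ref{main}). With a suitable barrier, $\Delta$ is at most four times the largest possible simultaneous improvement on $\hat x$. An iteration needs only eigenvalue decompositions and monotone scalar equations.
\item Without a bound on the Hessians, a variant reaches accuracy $O(\eps)$ and $O(\sqrt{L\eps})$ in these two conditions with $6\Delta\sqrt L\,\eps^{-3/2}$ evaluations, plus a term independent of $\eps$ (Theorem \ref{eval}). The leading term is optimal up to an absolute constant.
\item Every limit point satisfies both conditions exactly (Theorem \ref{limit}). For almost every linear perturbation of $f$, bounded iterates converge q-quadratically to a strict local efficient point (Theorem \ref{quad}).
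\item If $\hat x$ is allowed to be critical, finding a point that satisfies these conditions approximately and is no worse than $\hat x$ is NP-hard (Proposition \ref{hard}).
\end{enumerate}

The method minimizes a barrier of $K$ evaluated at the gain $f(\hat x)-f(x)$. The barrier is never phased out, so the multiplier stays inside the dual cone. As a result, control of the curvature on a subspace extends to the whole critical cone.

Several ingredients are borrowed. The potential is of the type used in Huard's method of centres \cite{Huard}; for the orthant it is minus the logarithm of the Nash product, or of the hypervolume of one point \cite{MZ}. Scaling the regularization by the size of the multipliers, and certifying with a corrected multiplier, follow Hinder and Ye \cite{HY}. Regularization of order higher than three is used for other purposes in \cite{MT}. Theorem \ref{eval} uses a composite Taylor model as in \cite{DN}, and the use of Sard's theorem follows \cite{SR}.

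Section \ref{prelim} fixes the setting and Section \ref{cubic} contains the method and its analysis. Section \ref{examples} shows the limits of what can be guaranteed, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We use the following notation.
\begin{itemize}
\item $u\preceq w$ means $w-u\in K$, and $u\prec w$ means $w-u\in\inte K$. The dual cone is $K^*$.
\item We fix $e\in\inte K$ and put $C:=\{\xi\in K^*:\la\xi,e\ra=1\}$. For $K=\R^p_+$ we take $e=(1,\dots,1)^\top$, so that $C$ is the unit simplex.
\item $\varphi(w):=\max_{\xi\in C}\la\xi,w\ra=\min\{t:w\preceq te\}$ and $\varphi_+:=\max\{\varphi,0\}$.
\item $|w|_e:=\max_{\xi\in C}|\la\xi,w\ra|$ and $\delta(w):=\max\{t:te\preceq w\}$.
\item $Jf$ is the Jacobian, and $\nabla^2f(x)[v,v']$ is the vector with entries $v^\top\nabla^2f_i(x)v'$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.
\end{itemize}

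A point $x$ is \emph{Pareto critical} if $\nabla f_\xi(x)=0$ for some $\xi\in C$. The \emph{critical cone} at $x$ is $T(x):=\{v:Jf(x)v\preceq0\}$.

\begin{definition}\label{def}
A pair $(x,\xi)\in\R^n\times C$ is \emph{$(\eps_1,\eps_2,\kappa)$-stationary} if $\|\nabla f_\xi(x)\|\le\eps_1$ and
\[
v^\top\nabla^2f_\xi(x)v\ge-\eps_2\|v\|^2-\kappa\,\varphi_+(Jf(x)v)^2\qquad\text{for all }v\in\R^n.
\]
\end{definition}

The last term vanishes on $T(x)$. We allow $\kappa=\infty$, with $\infty\cdot0=0$, which restricts the inequality to $T(x)$. A finite $\kappa$ also controls nearly critical directions and makes the condition stable under limits.

A \emph{$\nu$-barrier} is a self-concordant barrier $B:\inte K\to\R$ with $B(ts)=B(s)-\nu\ln t$ for $t>0$, normalized by $B(e)=0$. It is convex and $C^3$, has a positive definite Hessian, and tends to $+\infty$ at the boundary of $K$; also $\nu\ge1$. Every proper cone has one \cite{NN}. For $\R^p_+$ one can take $-\sum_i\ln s_i$, with $\nu=p$. Put
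\[
\eta(s):=-\nabla B(s),\qquad \|w\|_s^2:=w^\top\nabla^2B(s)w,\qquad
\omega(s):=\frac1{\la\eta(s),e\ra},\qquad U(s):=\exp\Big(-\frac{B(s)}\nu\Big).
\]
We use these standard facts; see \cite[Chapter 2]{NN} and \cite[Chapter 5]{Nes}. For $s\in\inte K$,
\begin{align}
&\eta(s)\in\inte K^*,\qquad \la\eta(s),s\ra=\nu,\qquad \nabla^2B(s)s=\eta(s);\label{B1}\\
&\|w\|_s\le\la\eta(s),w\ra\quad\text{for all }w\in K;\label{B2}\\
&\|u\|_s\le\tfrac12\ \Longrightarrow\ s-u\in\inte K\ \text{ and }\ B(s-u)\le B(s)+\la\eta(s),u\ra+\|u\|_s^2.\label{B3}
\end{align}
By \eqref{B1}, $B$ is decreasing and $U$ is increasing with respect to $\preceq$. Also $U(te)=t$.

\begin{framed}
\noindent We fix a $\nu$-barrier $B$, a reference value $z\in\R^p$ and a point $x^0\in\Omega:=\{x:f(x)\prec z\}$. Unless stated otherwise, we assume the following.
\begin{enumerate}
\item[(A1)] $f$ is $C^2$, and $\nabla^2f_\xi$ is $L$-Lipschitz for every $\xi\in C$.
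\item[(A2)] $f$ is bounded below on $\Omega$: there is $D$ with $z-f(x)\preceq De$ for all $x\in\Omega$.
\item[(A3)] There is $H>0$ with $\|\nabla^2f_\xi(x)\|\le H$ for all $x\in\Omega$ and $\xi\in C$.
\end{enumerate}
\end{framed}

Conditions (A2) and (A3) hold whenever $\Omega$ is bounded. By (A1), the second-order Taylor model of $f_\xi$ has errors at most $\frac L6r^3$, $\frac L2r^2$ and $Lr$ in value, gradient and Hessian at distance $r$ \cite[Lemma 1]{NP}. We use this without further mention.

Define the potential $\Phi(x):=B(z-f(x))$ on $\Omega$, with $\Phi:=+\infty$ elsewhere. Put
\[
\delta_0:=\delta(z-f(x^0)),\quad U_0:=U(z-f(x^0)),\quad \Delta:=\sup_{x\in\Omega}U(z-f(x)),\quad \Gamma:=\nu\ln\frac{\Delta}{U_0}.
\]
Then $0<\delta_0\le U_0\le\Delta\le D$ and $\Gamma=\Phi(x^0)-\inf\Phi$. The set
\[
\mathcal S:=\{s\in\inte K:s\preceq De,\ U(s)\ge U_0\}
\]
is compact, so $\underline\omega:=\min_{\mathcal S}\omega$ is positive.

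\begin{remark}\label{start}
If $\hat x$ is not Pareto critical, we take $z=f(\hat x)$ and obtain $x^0$ by one steepest descent step. Let $\hat g$ be the element of least norm in $\{\nabla f_\xi(\hat x):\xi\in C\}$, and let $c=\|\hat g\|>0$. Then $\varphi(-Jf(\hat x)\hat g/c)=-c$. In particular $\hat x$ lies in the closure of $\Omega$, so the bound in (A3) holds at $\hat x$. For $t=\min\{c/H,\sqrt{c/L}\}$ and $x^0=\hat x-t\hat g/c$ we get
\[
\delta_0\ge ct-\tfrac H2t^2-\tfrac L6t^3\ge\tfrac13ct .
\]
Our iteration counts depend on $\delta_0$ only through logarithms. If $\hat x$ is critical, one can take $x^0=\hat x$ and $z=f(\hat x)+\delta_0e$ for any $\delta_0>0$.
\end{remark}

\begin{lemma}\label{basic}
Let $s\in\inte K$, $w\in\R^p$ and $t\ge0$. Then
\begin{enumerate}[(i)]
\item $|\la\eta(s),w\ra|\le|w|_e/\omega(s)$ and $\|w\|_s\le|w|_e/\omega(s)$;
\item $\delta(s)\le\nu\omega(s)\le U(s)$;
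\item $U(s+te)\ge U(s)+t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eta=\eta(s)$ and $\omega=\omega(s)$.

(i) The first bound holds because $\omega\eta\in C$. With $c=|w|_e$ we have $ce\pm w\in K$. So \eqref{B2} gives $2\|w\|_s\le\|ce+w\|_s+\|ce-w\|_s\le2c/\omega$.

(ii) From $s\succeq\delta(s)e$ we get $\nu=\la\eta,s\ra\ge\delta(s)/\omega$. By convexity, $B(\nu\omega e)\ge B(s)-\la\eta,\nu\omega e-s\ra=B(s)$. This says $\nu\omega\le U(s)$.

(iii) The derivative of $t\mapsto U(s+te)$ is $U(s+te)/(\nu\omega(s+te))$, which is at least $1$ by (ii).
\end{proof}

The largest simultaneous improvement on $z$ is $\Delta_*:=\sup_x\delta(z-f(x))$. For the orthant, $\Delta_*\le\min_i(z_i-\inf f_i)$, which is the gap used in \cite{GGM}. Our results hold for any barrier. The next lemma provides one for which $\Delta$ is comparable to $\Delta_*$.

\begin{lemma}\label{balanced}
Let $B_0$ be a $\nu_0$-barrier, $N:=\lceil\log_2(4D/\delta_0)\rceil$ and $\nu:=N\nu_0$. Define
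\[
\tilde B(s):=\min_{0<t<\delta(s)}\{B_0(s-te)-(\nu-\nu_0)\ln t\}.
\]
Then $B:=\tilde B-\tilde B(e)$ is a $\nu$-barrier for which $\Delta\le4\Delta_*$ and $\underline\omega\ge\delta_0/(4\nu)$.
\end{lemma}

\begin{proof}
Since $N\ge2$, we have $\nu-\nu_0\ge1$. So the function in braces is self-concordant in $(s,t)$ with positive definite Hessian, and its minimum over $t$ is attained. Partial minimization of such a function preserves self-concordance \cite[Section 5.1]{Nes}. Logarithmic homogeneity is clear. Also
$\tilde B(s)\ge B_0(s)-(\nu-\nu_0)\ln\delta(s)$,
so $\tilde B$ tends to $+\infty$ at the boundary.

Taking $t=1/2$ gives $\tilde B(e)\le\nu\ln2$. For $s\preceq De$ we have $B_0(s)\ge-\nu_0\ln D$, and hence
\[
U(s)\le2\,\delta(s)\big(D/\delta(s)\big)^{1/N}.
\]
The right side is strictly increasing in $\delta(s)$ and is at most $\delta_0$ when $\delta(s)=\delta_0/4$. Thus every $s\in\mathcal S$ has $\delta(s)\ge\delta_0/4$, and then $U(s)\le4\delta(s)$. This gives the bound on $\Delta$. The bound on $\underline\omega$ follows from Lemma \ref{basic}(ii).
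\end{proof}

\section{Cubic Regularization}\label{cubic}

Fix $x\in\Omega$. Write $s=z-f(x)$, $\eta=\eta(s)$, $\omega=\omega(s)$, $J=Jf(x)$, and
\[
g:=J^\top\eta,\qquad Q:=\nabla^2f_\eta(x),\qquad P:=J^\top\nabla^2B(s)J,\qquad a:=H/\omega,\qquad b:=L/\omega.
\]
Then $\nabla\Phi(x)=g$ and $\nabla^2\Phi(x)=Q+P$. We define a model $m$ and a measure $\gamma$ of the size of a step by
\begin{align*}
m(h)&:=\la g,h\ra+\tfrac12h^\top(Q+6P)h+\tfrac b3\|h\|^3+a^2\|h\|^4,\\
\gamma(h)&:=\|Jh\|_s^2+\tfrac b6\|h\|^3+a^2\|h\|^4.
\end{align*}
The model overweights $P$ on purpose. The extra weight absorbs the third-order terms created by the barrier, so that $H$ enters only at fourth order. This keeps $H$ and $\nu$ out of the leading terms of the rates.

The function $m$ is coercive. Let $d$ be a global minimizer, and put $r:=\|d\|$ and $\lambda:=br+4a^2r^2$.

\begin{lemma}\label{opt}
The matrix $M:=Q+6P+\lambda I$ is positive semidefinite, and $Md=-g$.
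\end{lemma}

\begin{proof}
The equation is $\nabla m(d)=0$. If $r=0$, then $M=\nabla^2m(0)$ is positive semidefinite. If $r>0$, every $h$ with $\|h\|=r$ satisfies
\[
0\le m(h)-m(d)=\tfrac12(h-d)^\top M(h-d),
\]
and the multiples of these vectors $h-d$ are dense in $\R^n$.
\end{proof}

The analysis uses only the two relations of Lemma \ref{opt}. They are solved as in the scalar case \cite[Section 5]{NP}. One diagonalizes $Q+6P$ and solves the monotone equation $\|(Q+6P+\lambda(r)I)^{-1}g\|=r$. In the singular case one adds an eigenvector of the least eigenvalue.

\begin{lemma}\label{descent}
Let $h=\tau d$ with $0<\tau\le1$ and $\gamma(h)\le1/144$, and let $u=f(x+h)-f(x)$. Then $\|u\|_s<1/7$, $x+h\in\Omega$, and
\[
\Phi(x+h)\le\Phi(x)-\gamma(h).
\]
\end{lemma}

\begin{proof}
We have $|u-Jh|_e\le\frac H2\|h\|^2+\frac L6\|h\|^3$. By Lemma \ref{basic}(i),
\[
\|u\|_s\le\|Jh\|_s+\tfrac a2\|h\|^2+\tfrac b6\|h\|^3\le\tfrac1{12}+\tfrac1{24}+\tfrac1{144}<\tfrac17.
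\]
Using $(c_1+c_2+c_3)^2\le2c_1^2+4c_2^2+4c_3^2$ and $\frac b6\|h\|^3\le\frac14$, we get
\[
\|u\|_s^2\le2\|Jh\|_s^2+a^2\|h\|^4+\tfrac b6\|h\|^3.
\]
Moreover, $\la\eta,u\ra\le\la g,h\ra+\frac12h^\top Qh+\frac b6\|h\|^3$. Since $h^\top Ph=\|Jh\|_s^2$, property \eqref{B3} gives $x+h\in\Omega$ and
\[
\Phi(x+h)-\Phi(x)\le m(h)-\|Jh\|_s^2.
\]
Finally, Lemma \ref{opt} and $\lambda\ge b\|h\|+4a^2\|h\|^2$ give
\[
m(h)=-\big(\tau-\tfrac{\tau^2}2\big)d^\top Md-\tfrac\lambda2\|h\|^2+\tfrac b3\|h\|^3+a^2\|h\|^4\le-\tfrac b6\|h\|^3-a^2\|h\|^4.\qedhere
\]
\end{proof}

The next lemma is the key step. It shows that a short step certifies second-order stationarity on the whole critical cone. Define
\begin{align*}
E_1(\omega,\gamma)&:=12L^{1/3}(\omega\gamma)^{2/3}+20\sqrt{H\omega}\,\gamma^{3/4},\\
E_2(\omega,\gamma)&:=53L^{2/3}(\omega\gamma)^{1/3}+344H\sqrt\gamma.
\end{align*}

\begin{lemma}\label{cert}
Suppose that $\gamma:=\gamma(d)\le1/144$. Put $y:=x+d$ and
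\begin{equation}\label{mult}
\zeta:=\eta+6\nabla^2B(s)Jd,\qquad \xi:=\zeta/\la\zeta,e\ra.
\end{equation}
Then $\xi\in C\cap\inte K^*$, and $(y,\xi)$ is $(E_1(\omega,\gamma),E_2(\omega,\gamma),576/\omega)$-stationary.
\end{lemma}

\begin{proof}
The definition of $\gamma$ gives
\begin{equation}\label{small}
\|Jd\|_s\le\sqrt\gamma\le\tfrac1{12},\qquad ar^2\le\sqrt\gamma,\qquad br^3\le6\gamma\le\tfrac1{24}.
\end{equation}

\emph{The multiplier.} By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\la\zeta-\eta,w\ra|\le6\sqrt\gamma\,\|w\|_s\le\tfrac12\|w\|_s\qquad\text{for all }w\in\R^p.
\end{equation}
Together with \eqref{B2}, this yields
\begin{equation}\label{sandwich}
\tfrac12\la\eta,w\ra\le\la\zeta,w\ra\le\tfrac32\la\eta,w\ra\qquad\text{for all }w\in K.
\end{equation}
Hence $\zeta\in\inte K^*$ and $\frac1{2\omega}\le\la\zeta,e\ra\le\frac3{2\omega}$. In particular, $\nabla^2f_\zeta$ is $\frac32b$-Lipschitz. For a unit vector $v$, Lemma \ref{basic}(i) gives $\|\nabla^2f(x)[v,v]\|_s\le a$. So \eqref{cs} implies
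\begin{equation}\label{hessdiff}
\|\nabla^2f_\zeta(x)-Q\|\le6a\sqrt\gamma.
\end{equation}

\emph{The gradient.} By Lemma \ref{opt}, $\nabla f_\zeta(x)=g+6Pd=-(Q+\lambda I)d$. Expanding $\nabla f_\zeta$ at $x$ and using \eqref{hessdiff} and \eqref{small}, we obtain
\begin{equation}\label{grad}
G:=\|\nabla f_\zeta(y)\|\le\lambda r+6ar\sqrt\gamma+\tfrac34br^2\le\tfrac74br^2+10ar\sqrt\gamma.
\end{equation}
Thus $\|\nabla f_\xi(y)\|\le2\omega G\le\frac72Lr^2+20Hr\sqrt\gamma$. By \eqref{small}, $Lr^3\le6\omega\gamma$ and $Hr\le\sqrt{H\omega}\,\gamma^{1/4}$. Since $\frac72\cdot6^{2/3}<12$, we get $\|\nabla f_\xi(y)\|\le E_1(\omega,\gamma)$.

\emph{The curvature.} Let $\|v\|=1$, $w=Jf(y)v$ and $t=\varphi_+(w)$. Then $te-w\in K$. By \eqref{B2} and \eqref{sandwich},
\[
\|te-w\|_s\le\la\eta,te-w\ra\le2\la\zeta,te-w\ra\le3t/\omega+2G.
\]
Lemma \ref{basic}(i) gives $\|te\|_s\le t/\omega$ and $\|w-Jv\|_s\le ar+\frac b2r^2$. Adding these three bounds and using \eqref{grad} with $\sqrt\gamma\le\frac1{12}$, we find
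\[
\|Jv\|_s\le4t/\omega+4br^2+3ar.
\]
Therefore, by \eqref{small},
\[
6\,v^\top Pv\le288\,t^2/\omega^2+288\,b^2r^4+162\,a^2r^2\le288\,t^2/\omega^2+12\,br+162\,a\sqrt\gamma.
\]
Lemma \ref{opt} gives $v^\top Qv\ge-\lambda-6v^\top Pv$, and $\lambda\le br+4a\sqrt\gamma$. With \eqref{hessdiff} it follows that
\[
v^\top\nabla^2f_\zeta(y)v\ge v^\top Qv-6a\sqrt\gamma-\tfrac32br\ge-\tfrac{29}2br-172\,a\sqrt\gamma-288\,t^2/\omega^2.
\]
Dividing by $\la\zeta,e\ra\ge\frac1{2\omega}$ gives
\[
v^\top\nabla^2f_\xi(y)v\ge-29Lr-344H\sqrt\gamma-576\,t^2/\omega.
\]
The claim follows from $Lr^3\le6\omega\gamma$ and $29\cdot6^{1/3}<53$.
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm 1.} Barrier cubic regularization for \eqref{vop}.
\begin{description}
\item[Step 1] (\emph{Initialization}). Provide $B$, $z$, $x^0\in\Omega$, $L$, $H$ and tolerances $\eps_1,\eps_2>0$. Set $k=0$.
\item[Step 2] (\emph{Regularized step}). At $x=x^k$, compute the direction $d^k$ of Lemma \ref{opt} and the largest $\tau_k\in(0,1]$ with $\gamma(\tau_kd^k)\le1/144$. Set
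\[
y^k=x^k+\tau_kd^k,\qquad\gamma_k=\gamma(\tau_kd^k),\qquad\omega_k=\omega(z-f(x^k)).
\]
If $\tau_k=1$, compute $\xi^k$ by \eqref{mult}.
\item[Step 3] (\emph{Termination}). If $\tau_k=1$, $E_1(\omega_k,\gamma_k)\le\eps_1$ and $E_2(\omega_k,\gamma_k)\le\eps_2$, return $(y^k,\xi^k)$.
\item[Step 4] (\emph{Update}). If $\nabla^2\Phi(x^k)$ is positive definite, put $\tilde d^k=-\nabla^2\Phi(x^k)^{-1}\nabla\Phi(x^k)$. Otherwise let $\tilde d^k$ be an eigenvector of its least eigenvalue with $\|\tilde d^k\|=(k+1)^{-1/2}$ and $\la\nabla\Phi(x^k),\tilde d^k\ra\le0$. Let $x^{k+1}$ be whichever of $y^k$ and $x^k+\tilde d^k$ has the smaller value of $\Phi$. Increase $k$ by one and go to Step 2.
\end{description}
\end{framed}

By Lemma \ref{descent}, the algorithm is well defined and
\begin{equation}\label{decrease}
f(x^k)\prec z,\qquad f(y^k)\prec z,\qquad \Phi(x^{k+1})\le\Phi(y^k)\le\Phi(x^k)-\gamma_k.
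\end{equation}
An iteration uses two values of $f$, one Jacobian and the single weighted Hessian $Q$. The second candidate in Step 4 is needed only for Theorem \ref{quad}. Statements about the sequence of iterates refer to the run in which Step 3 is skipped.

\begin{theorem}\label{main}
For every integer $k>432\,\Gamma$ there is $j<k$ such that $\tau_j=1$ and
\begin{align*}
E_1(\omega_j,\gamma_j)&\le\eps_1(k):=25L^{1/3}\Big(\frac\Delta k\Big)^{2/3}+62\,\frac{\nu^{1/4}\sqrt{H\Delta}}{k^{3/4}},\\
E_2(\omega_j,\gamma_j)&\le\eps_2(k):=77L^{2/3}\Big(\frac\Delta k\Big)^{1/3}+600\,H\sqrt{\frac\Gamma k}.
\end{align*}
For this $j$ we have $f(y^j)\prec z$ and $\xi^j\in\inte K^*$, and $(y^j,\xi^j)$ is $(\eps_1(k),\eps_2(k),576/\underline\omega)$-stationary.
\end{theorem}

\begin{proof}
Let $U_j=U(z-f(x^j))\le\Delta$. By \eqref{decrease}, $\sum_j\gamma_j\le\Gamma$ and $U_{j+1}\ge U_j\exp(\gamma_j/\nu)$. For $\theta>0$, Lemma \ref{basic}(ii) then gives
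\[
U_{j+1}^\theta-U_j^\theta\ge\theta\,U_j^\theta\gamma_j/\nu\ge\theta\,\nu^{\theta-1}\omega_j^\theta\gamma_j.
\]
Summing with $\theta=1$ and with $\theta=2/3$, we obtain
\[
\sum_j\gamma_j\le\Gamma,\qquad\sum_j\omega_j\gamma_j\le\Delta,\qquad\sum_j\omega_j^{2/3}\gamma_j\le\tfrac32\nu^{1/3}\Delta^{2/3}.
\]
In each sum, fewer than $k/3$ terms exceed $3/k$ times the bound. So some $j<k$ satisfies
\[
\gamma_j\le\frac{3\Gamma}k,\qquad\omega_j\gamma_j\le\frac{3\Delta}k,\qquad\omega_j^{2/3}\gamma_j\le\frac{9\nu^{1/3}\Delta^{2/3}}{2k}.
\]
The first inequality gives $\gamma_j<1/144$, so $\tau_j=1$. Insert the three inequalities into $E_1$ and $E_2$, using $\sqrt{\omega_j}\,\gamma_j^{3/4}=(\omega_j^{2/3}\gamma_j)^{3/4}$. The stated bounds follow from
\[
12\cdot3^{2/3}<25,\qquad 20\cdot(9/2)^{3/4}<62,\qquad 53\cdot3^{1/3}<77,\qquad 344\sqrt3<600.
\]
Finally, $z-f(x^j)\in\mathcal S$, so $\omega_j\ge\underline\omega$. Lemma \ref{cert} and \eqref{decrease} complete the proof.
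\end{proof}

The theorem implies approximate weak efficiency on a ball of radius of order $k^{-1/3}$. First-order criticality alone would allow a simultaneous improvement of order $k^{-2/3}$ on such a ball.

\begin{corollary}\label{ball}
Let $L>0$. For all sufficiently large $k$, the point $y=y^j$ of Theorem \ref{main} has the following property. There is no $h$ with
\[
\|h\|\le\Big(\frac{\Delta}{Lk}\Big)^{1/3}\qquad\text{and}\qquad f(y+h)\preceq f(y)-\frac{64\Delta}k\,e.
\]
\end{corollary}

\begin{proof}
Let $\rho=(\Delta/(Lk))^{1/3}$. Suppose that $\|h\|\le\rho$ and $f(y+h)\preceq f(y)-te$ with $t\ge0$. Since $y\in\Omega$, Taylor's formula gives $\varphi_+(Jf(y)h)\le\frac H2\rho^2+\frac L6\rho^3$. Expanding $f_{\xi^j}$ at $y$ and using Definition \ref{def}, we get
\[
t\le\eps_1(k)\rho+\tfrac12\eps_2(k)\rho^2+\tfrac L6\rho^3+\frac{288}{\underline\omega}\big(\tfrac H2\rho^2+\tfrac L6\rho^3\big)^2
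=\big(25+\tfrac{77}2+\tfrac16\big)\frac\Delta k+O(k^{-13/12}).
\]
This is less than $64\Delta/k$ for large $k$.
\end{proof}

We now drop (A3) by running Algorithm 1 on a Taylor model of $f$. Let $L>0$ and $\eps>0$.

\begin{framed}
\noindent\textbf{Algorithm 2.} Start with $x=x^0$.
\begin{description}
\item[Step 1] Evaluate $f$, $Jf$ and $\nabla^2f$ at $x$, and form
\[
F(y):=f(x)+Jf(x)(y-x)+\tfrac12\nabla^2f(x)[y-x,y-x]+\tfrac L3\|y-x\|^3e.
\]
\item[Step 2] Run Algorithm 1 on $F$ from $x$, with the same $B$ and $z$ and with tolerances $\eps$ and $\sqrt{L\eps}$. Let $(y,\xi)$ be its output and $\omega$ its last value of $\omega_k$. Put $r=\|y-x\|$.
\item[Step 3] If $Lr^2\le\eps$ and $Lr^3\le\omega$, return $(y,\xi)$. Otherwise replace $x$ by $y$ and go to Step 1.
\end{description}
\end{framed}

\begin{theorem}\label{eval}
Assume only (A1) and (A2). Algorithm 2 evaluates $f$ and its derivatives at no more than
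\[
6\Delta\sqrt L\,\eps^{-3/2}+15\,\Gamma+1
\]
points. It returns a $(3\eps,\,2600\sqrt{L\eps},\,1152/\underline\omega)$-stationary pair $(y,\xi)$ with $f(y)\prec z$ and $\xi\in\inte K^*$.
\end{theorem}

\begin{proof}
\emph{The inner runs are finite.} By (A1),
\begin{equation}\label{major}
F(y)\succeq f(y)+\tfrac L6\|y-x\|^3e\qquad\text{for all }y.
\end{equation}
So $F(y)\prec z$ implies $y\in\Omega$, $z-F(y)\preceq De$ and $\|y-x\|^3\le6D/L$. The Hessian of $\frac13\|\cdot\|^3$ is $2$-Lipschitz \cite[Section 4.2]{Nes}. Hence $F$ satisfies (A1) with $2L$, (A2) with $D$, and (A3) with any
\[
H\ge\max_{\xi\in C}\|\nabla^2f_\xi(x)\|+2(6L^2D)^{1/3}.
\]
We use these constants in Step 2. By Theorem \ref{main} the run terminates, and it does not evaluate $f$.

Let $x'$ be its last iterate. Put $s=z-F(x')$ and $u=F(y)-F(x')$, so that $\omega=\omega(s)$. Lemma \ref{descent} and $F(x)=f(x)$ give
\begin{equation}\label{inner}
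\|u\|_s<\tfrac17,\qquad B(s-u)\le B(s)\le\Phi(x).
\end{equation}

\emph{The number of rounds.} By \eqref{major}, \eqref{inner} and Lemma \ref{basic}(iii),
\[
U(z-f(y))\ge U(s-u)+\tfrac L6r^3\ge U(z-f(x))+\tfrac L6r^3.
\]
So $\Phi$ never increases from one round to the next, and at most $6\Delta\sqrt L\,\eps^{-3/2}$ rounds have $Lr^2>\eps$. It also follows that $s\in\mathcal S$, so $\omega\ge\underline\omega$.

Suppose that $Lr^3>\omega$. Then $z-f(y)\succeq s-(u-\frac\omega6e)$, and $\|u-\frac\omega6e\|_s\le\frac17+\frac16=\frac{13}{42}$. By convexity and \eqref{inner}, $\la\eta(s),u\ra\le B(s-u)-B(s)\le0$. So \eqref{B3} gives
\[
\Phi(y)\le B(s)-\tfrac16+\big(\tfrac{13}{42}\big)^2\le\Phi(x)-\tfrac1{15}.
\]
There are at most $15\Gamma$ such rounds. This proves the count.

\emph{The output.} For every $\xi'\in C$, the gradients of $F_{\xi'}$ and $f_{\xi'}$ at $y$ differ by at most $\frac32Lr^2$, and their Hessians by at most $3Lr$. At termination $Lr^2\le\eps$, so $\|\nabla f_\xi(y)\|\le\frac52\eps$. For a unit vector $v$,
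\[
\varphi_+(JF(y)v)^2\le2\varphi_+(Jf(y)v)^2+\tfrac92L^2r^4.
\]
The pair $(y,\xi)$ is $(\eps,\sqrt{L\eps},576/\omega)$-stationary for $F$. Using $Lr^3\le\omega$, we obtain
\[
v^\top\nabla^2f_\xi(y)v\ge-\sqrt{L\eps}-3Lr-2592\,Lr-\frac{1152}\omega\,\varphi_+(Jf(y)v)^2.
\]
Since $Lr\le\sqrt{L\eps}$, the claim follows.
\end{proof}

\begin{remark}
The leading term in Theorem \ref{eval} is optimal for every cone. Consider scalar functions $\phi$ with $L$-Lipschitz Hessian and $\phi(x^0)-\inf\phi\le\Delta'$, in sufficiently high dimension. By \cite{CDHS}, every algorithm, even a randomized one, needs a constant multiple of $\Delta'\sqrt L\,\eps^{-3/2}$ evaluations in the worst case to reach $\|\nabla\phi\|\le\eps$. Take $f=\phi\,e$ and $z=(\phi(x^0)+\Delta')e$. Then $f_\xi=\phi$ for all $\xi\in C$, while $\Delta\le2\Delta'$ and $\Gamma\le\nu\ln2$.
\end{remark}

We return to Algorithm 1 and study its limits.

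\begin{theorem}\label{limit}
Let $\bar x$ be a subsequential limit of $\{x^k\}$, and put $\bar s=z-f(\bar x)$. Then $f(\bar x)\prec z$, the vector $\bar\xi:=\omega(\bar s)\eta(\bar s)$ lies in $C\cap\inte K^*$, and $(\bar x,\bar\xi)$ is $(0,0,576/\underline\omega)$-stationary. In particular,
\[
\nabla f_{\bar\xi}(\bar x)=0\qquad\text{and}\qquad v^\top\nabla^2f_{\bar\xi}(\bar x)v\ge0\quad\text{for all }v\in T(\bar x).
\]
\end{theorem}

\begin{proof}
The vectors $z-f(x^k)$ lie in the compact set $\mathcal S\subset\inte K$, and hence so does $\bar s$. Since $\gamma_k\to0$, we have $\tau_k=1$ for large $k$. Since $\omega_k\le\Delta/\nu$, the bounds \eqref{small} give $d^k\to0$, and $E_i(\omega_k,\gamma_k)\to0$ for $i=1,2$. Along a subsequence with $x^k\to\bar x$, we get $y^k\to\bar x$ and, by \eqref{mult}, $\xi^k\to\bar\xi$. Now pass to the limit in Lemma \ref{cert} for each fixed $v$.
\end{proof}

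Call $f$ \emph{regular} if $\nabla^2\Phi$ is nonsingular at every zero of $\nabla\Phi$ in $\Omega$. This property depends on $B$ and $z$. It places no sign condition on any Hessian.

\begin{theorem}\label{quad}
\begin{enumerate}[(i)]
\item Suppose that $f$ is regular and $\{x^k\}$ is bounded. Then $\{x^k\}$ converges q-quadratically to a point $x^*\in\Omega$, and there is $c>0$ with
\[
\varphi(f(x)-f(x^*))\ge c\|x-x^*\|^2\qquad\text{for all $x$ near }x^*.
\]
In particular, no other point $x$ near $x^*$ satisfies $f(x)\preceq f(x^*)$.
\item Fix $B$, $z$, a point $\hat x$ and any $C^2$ map $f$. For almost every $A\in\R^{p\times n}$, the map $f^A(x):=f(x)+A(x-\hat x)$ is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{limit}, all subsequential limits are zeros of $\nabla\Phi$ in $\Omega$. They form a compact set and are isolated by regularity, so there are finitely many.

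We saw above that $d^k\to0$. Consider a subsequence converging to $\bar x$. If $\nabla^2\Phi(\bar x)$ is positive definite, then $\tilde d^k$ is eventually the Newton step and tends to zero. Otherwise $\nabla^2\Phi(\bar x)$ has a negative eigenvalue, and eventually $\|\tilde d^k\|=(k+1)^{-1/2}$. Hence $x^{k+1}-x^k\to0$. A bounded sequence with this property and finitely many subsequential limits converges. Call the limit $x^*$.

If $\nabla^2\Phi(x^*)$ had a negative eigenvalue, Taylor's formula would give $c_0>0$ with
\[
\Phi(x^{k+1})\le\Phi(x^k+\tilde d^k)\le\Phi(x^k)-\frac{c_0}{k+1}
\]
for all large $k$. This is impossible because $\Phi$ is bounded below. So $\nabla^2\Phi(x^*)$ is positive definite, and there are $c_1,c_2>0$ such that near $x^*$
\begin{equation}\label{growth}
c_1\|x-x^*\|^2\le\Phi(x)-\Phi(x^*)\le c_2\|x-x^*\|^2.
\end{equation}
The Hessian of $\Phi$ is locally Lipschitz. Hence the Newton step satisfies $\|x^k+\tilde d^k-x^*\|\le c_3\|x^k-x^*\|^2$ for some $c_3$ and all large $k$. From $\Phi(x^{k+1})\le\Phi(x^k+\tilde d^k)$ and \eqref{growth},
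\[
\|x^{k+1}-x^*\|\le c_3\sqrt{c_2/c_1}\,\|x^k-x^*\|^2.
\]

For $x$ near $x^*$, put $t=\varphi_+(f(x)-f(x^*))$ and $s^*=z-f(x^*)$. Then $z-f(x)\succeq s^*-te$ and $t\le\omega(s^*)/2$. So \eqref{B3} gives $\Phi(x)\le\Phi(x^*)+2t/\omega(s^*)$. By \eqref{growth}, $t\ge\frac12c_1\omega(s^*)\|x-x^*\|^2$. For $x\ne x^*$ this is positive, so $t=\varphi(f(x)-f(x^*))$.

(ii) On the open set $\{(x,A):f^A(x)\prec z\}$, consider the $C^1$ map
\[
\Psi(x,A):=(Jf(x)+A)^\top\eta(s),\qquad s=z-f^A(x).
\]
It is the gradient of the potential of $f^A$. Let $v\in\R^n$. By \eqref{B1}, the derivative of $\Psi$ with respect to $A$ in the direction $sv^\top$ is
\[
\la s,\eta(s)\ra\,v+\la v,x-\hat x\ra\,(Jf(x)+A)^\top\nabla^2B(s)s=\nu v+\la v,x-\hat x\ra\,\Psi(x,A).
\]
At a zero of $\Psi$ this equals $\nu v$. So $0$ is a regular value of $\Psi$, and $\Psi^{-1}(0)$ is empty or a $C^1$ manifold of dimension $pn$. Its projection $(x,A)\mapsto A$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem, almost every $A$ is a regular value of this projection. For such $A$, the matrix $\partial_x\Psi(x,A)$ is invertible at every zero of $\Psi(\cdot,A)$.
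\end{proof}

\begin{remark}
Since $f^A(\hat x)=f(\hat x)$, part (ii) covers the choice $z=f^A(\hat x)$ of Remark \ref{start}. It also covers the barriers that Lemma \ref{balanced} builds from a given $B_0$, because they form a countable family.
\end{remark}

\section{Examples and Limitations}\label{examples}

In this section $K$ is the non-negative orthant. The first example shows that the critical cone cannot be replaced by the whole space.

\begin{example}\label{ex1}
On $\R^2$, let
\[
f_1(u,v)=\tanh(1+u)+v^2,\qquad f_2(u,v)=\tanh(1-u)+v^2.
\]
Then $f$ is bounded below and $L=2$. Take $\hat x=(0,v_0)$ with $v_0^2=\tanh\frac32-\tanh1$. Every point with $f(u,v)\preceq f(\hat x)$ has $|u|\le\frac12$. Since $\tanh''<-0.3$ on $[\frac12,\frac32]$, we have $\lambda_1(\nabla^2f_\xi)<-0.3$ at all these points and for all $\xi\in C$.

Now run the method of \cite{Ghosh} from $\hat x$ with regularization parameter $2$. At $(0,v)$ its step minimizes
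\[
\alpha|d_1|-\tfrac\beta2d_1^2+2vd_2+d_2^2+\tfrac13\|d\|^3,\qquad\alpha=\tanh'(1)>0.41,\quad0<\beta=-\tanh''(1)<0.64.
\]
We have $\|d\|^3\ge|d_1|^3+|d_2|^3$, and $\alpha t-\frac\beta2t^2+\frac13t^3>0$ for $t>0$. So $d_1=0$. Then $2(v+d_2)+|d_2|d_2=0$, and $v\ne0$ implies $v+d_2\ne0$. The step passes the acceptance test of \cite{Ghosh}, because $f_1=f_2$ on the line $u=0$ and the parameter is at least $L$. Thus all iterates stay on this line, none is weakly efficient, and $\mu_L(x^k)\ge\sqrt{\alpha/2}$ for all $k$. Hence \cite[Theorem 3.4]{Ghosh} does not hold for the measure \eqref{muL}. Theorems \ref{main} and \ref{eval} establish its two exponents in the sense of Definition \ref{def}.
\end{example}

The second example shows that the min--max step does not give our guarantee, even if it is computed exactly.

\begin{example}\label{ex2}
Let $c_1,c_2,c_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$. For $(u,v)\in\R^2\times\R$, put
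\[
f_i(u,v)=\la c_i,u\ra^2-\tfrac58\|u\|^2+\|u\|^3+v^2,\qquad i=1,2,3.
\]
Since $\max_i\la c_i,u\ra^2\ge\frac34\|u\|^2$, the exact min--max cubic step keeps $u=0$ when started at the non-critical point $(0,1)$. At $(0,v)$, the critical cone contains the $u$-plane. On that plane every $\nabla^2f_\xi$ has trace $-\frac12$. So no iterate is part of an $(\eps_1,\eps_2,\infty)$-stationary pair with $\eps_2<\frac14$. The same holds for the origin, although it is efficient. By Theorem \ref{limit}, the limits of Algorithm 1 avoid such points.
\end{example}

Finally, the strict inequality $f(x^0)\prec z$ is essential for tractability. The reduction below adapts the standard hardness argument for copositivity; compare \cite{MK}.

\begin{proposition}\label{hard}
The following problem is NP-hard, even when a solution exists, $L=6$ and the level set is bounded. Given $f$ and a Pareto critical point $\hat x$, find a $(\frac1{2\sqrt n},\frac14,\infty)$-stationary pair $(x,\xi)$ with $f(x)\preceq f(\hat x)$.
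\end{proposition}

\begin{proof}
Take a graph on $n$ vertices with adjacency matrix $A$ and independence number $\alpha$, and an integer $2\le t\le n$. Let $\mathbf 1$ be the all-ones vector. Put $\hat x=0$,
\[
W=(t-\tfrac12)(I+A)-\mathbf 1\mathbf 1^\top,\qquad f(x)=(-x_1,\dots,-x_n,\ x^\top Wx+\|x\|^3)^\top.
\]
The level set is bounded, the origin is Pareto critical, and $T(0)=\R^n_+$. By the Motzkin--Straus theorem \cite{MS}, the minimum of $x^\top(I+A)x$ over the unit simplex is $1/\alpha$.

If $\alpha<t$, then $x^\top Wx>0$ for all non-zero $x\ge0$. So $0$ is the only point with $f(x)\preceq0$. It is a solution with $\xi=(0,\dots,0,1)^\top$.

If $\alpha\ge t$, let $v$ be the indicator vector of an independent set of size $t$, scaled to unit length. Then $v\in T(0)$ and $v^\top Wv=-\frac12$. Any $\xi\in C$ with $\|\nabla f_\xi(0)\|\le\frac1{2\sqrt n}$ has $\xi_{n+1}\ge\frac12$, and hence $v^\top\nabla^2f_\xi(0)v\le-\frac12$. So $0$ is not a solution. A small multiple of a strictly positive vector close to $v$ satisfies $f\prec0$, so a solution exists by Theorem \ref{main}.

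Thus any solution has $x=0$ if and only if $\alpha<t$.
\end{proof}

For the same instances, take $x^0=0$, $z=2^{-\ell}e$ with $\ell\ge0$, and the logarithmic barrier. Then $H$, $D$ and $\Gamma$ are polynomially bounded in $n$ and $\ell$. By Theorem \ref{main}, Algorithm 1 reaches the accuracy of Proposition \ref{hard} below $z$ in polynomially many iterations. An exponentially small slack therefore suffices.

\section{Conclusion and Final Remarks}\label{concl}

Below any non-critical starting point of \eqref{vop}, second-order stationarity on the whole critical cone costs no more, to leading order and up to an absolute constant, than first-order stationarity for one objective. This holds for every proper cone, and one interior multiplier serves all critical directions. For generic objectives, bounded iterates converge q-quadratically to a strict local efficient point.

Some limitations remain. All iterates lie strictly below the reference value, but $f(x^k)$ need not decrease at each step. The algorithms use known bounds on $L$ and on $H$ or $D$, and they need a computable barrier. We count iterations in exact real arithmetic and have not run numerical experiments. It would be useful to have an adaptive version with the same bounds, and to know whether the terms of order $k^{-3/4}$ and $k^{-1/2}$ in Theorem \ref{main} are necessary for methods that use one weighted Hessian per iteration.

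\end{document}
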